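\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\set{\{}{\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
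\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\BCH}{BCH}
\DeclareMathOperator{\Melas}{Melas}

\begin{document}

\title{Beyond the Weil Bound for the Burst-Covering Radius of Almost All Binary Melas and Double-Error-Correcting BCH Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weil's bound shows that the binary Melas code and the double-error-correcting BCH code of length $2^m-1$ have burst-covering radius at most $3m/2+O(1)$. We pass this barrier for large $m$ and almost every choice of the defining primitive element. The new bounds are $(3/2-\delta)m$ for Melas codes, with a very small absolute constant $\delta>0$, and $3m/2-\log_2 m+\log_2\log_2 m+O(1)$ for double-error-correcting BCH codes. The main tool is a moment estimate for character sums that gains an extra square root from the average over the primitive element. For every primitive element, we also prove the lower bounds $m+\log_2 m-2$ for Melas codes, and $(e-1)m+\floor{\log_2 e}-1$ for $e$-error-correcting BCH codes with $e\geq 16$ fixed and $m$ large.
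\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} burst-covering radius $b(\cC)$ of a linear code $\cC$ is the least $b$ such that every syndrome is a combination of $b$ cyclically consecutive columns of a parity-check matrix. Sac Himelfarb and Schwartz~\cite{SS1} introduced it as the covering analogue of burst-error correction, motivated by storage systems that answer a linear query by reading one contiguous block. They showed that for a binary cyclic code it is governed by the runs of zeros in the associated linear-feedback shift-register (LFSR) sequences.

Their main results concern the BCH and Melas codes defined by a primitive element $\alpha\in\F_{2^m}$. The radius can depend on $\alpha$, so we keep $\alpha$ in the notation. For $e\geq2$, $2e-1<2^{\ceil{m/2}}$, and every $\alpha$, they proved
\begin{align}
(e-1)m+2&\leq b(\BCH_\alpha(e,m))\leq em-\floor*{m/2-\log_2(2e-2)},\label{eq:oldbch}\\
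m+2&\leq b(\Melas_\alpha(m))\leq \ceil*{3m/2}+1.\label{eq:oldmelas}
\end{align}
They later raised the lower bound for Melas codes to $m+\frac12\log_2m-O(1)$ by a counting argument~\cite[Theorem 32]{SS2}. We know of no other improvement of \eqref{eq:oldbch} or \eqref{eq:oldmelas}.

The upper bounds come from Weil's estimate, which detects a run of $s$ zeros only while $2^s$ is below the square root of the code length. For Melas codes, the coefficient $3/2$ corresponds to the classical level of distribution $2/3$ of the divisor function in arithmetic progressions. That level has been exceeded for smooth moduli~\cite{Irv}, and much shorter character sums can be estimated when the constant field is large~\cite{SawShu}. Our moduli are irreducible and our constant field is $\F_2$, so neither result applies.

We prove two upper bounds beyond this barrier. For large $m$, and for all but a vanishing fraction of the primitive elements $\alpha$,
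\begin{align*}
b(\Melas_\alpha(m))&\leq (3/2-\delta)m &&\text{(Theorem~\ref{thm:melasup})},\\
b(\BCH_\alpha(2,m))&\leq 3m/2-\log_2m+\log_2\log_2m+O(1) &&\text{(Theorem~\ref{thm:bchup})}.
\end{align*}
Here $\delta>0$ is an absolute constant, which is very small and which we do not optimize. We do not improve the upper bound in \eqref{eq:oldbch} for $e\geq3$. We also prove three lower bounds:
\begin{itemize}
\item For every $\alpha$ and $m\geq3$, the Melas code has radius at least $m+\floor{\log_2(m+2)}-1$ (Theorem~\ref{thm:melaslow}). This doubles the logarithmic term of~\cite{SS2}.
\item For every $\alpha$, fixed $e\geq16$, and large $m$, the BCH code has radius at least $(e-1)m+\floor{\log_2e}-1$ (Theorem~\ref{thm:bchlow}).
\item For large even $m$, some $\alpha$ gives the BCH codes in \eqref{eq:oldbch} radius at least $(e-1)m+\log_2m+\log_2\log_2m-O(1)$ (Theorem~\ref{thm:bcheven}).
\end{itemize}

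The upper bounds reduce to moments of short sums of Kloosterman and cubic sums. The reduction uses H\"older's inequality and the shifting method of~\cite{FriIwa,FouMic,KMS}. The new step is to obtain square-root cancellation in the variable $\alpha$ as well. If this cancellation fails for a term of the moment, the failure is already visible over a much smaller field. The points of that field give a modulus with many small factors, for which van der Corput differencing, as in~\cite{GraRin}, is effective. Reading geometric information from moments goes back to Xu~\cite{Xu}, and is developed in~\cite{FKMS}. Testing a generic property at many small primes is in the spirit of~\cite{Gal}.

Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:moment} proves the moment estimate. Sections~\ref{sec:melas} and~\ref{sec:bch} treat Melas codes and BCH codes, respectively. Section~\ref{sec:conc} lists open questions.

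\section{Preliminaries}
\label{sec:prelim}

Throughout, $q=2^m$ and $n=q-1$, while $Q$ is an arbitrary power of $2$. We write $\chi(x)=(-1)^{\Tr(x)}$, where $\Tr$ is the absolute trace of the field at hand. The set of binary polynomials of degree less than $d$, including $0$, is $\cF_d$. The symbol $\E$ denotes a uniform average. The number of primitive elements of $\F_q$ is at least a positive constant times $q/\log m$.

\subsection{Cyclic codes and runs of zeros}

The code $\BCH_\alpha(e,m)$ is the binary cyclic code of length $n$ with zeros $\alpha^t$, $t=1,3,\dots,2e-1$. We always assume $2e-1<2^{\ceil{m/2}}$, so that their minimal polynomials $M_t$ are distinct and of degree $m$~\cite[Chapter 9]{MacSlo}. The code $\Melas_\alpha(m)$, $m\geq3$, has zeros $\alpha^t$, $t=\pm1$, and redundancy $2m$. Let $Z(c)$ be the length of the longest cyclic run of zeros in a word $c$.

\begin{theorem}[{\cite[Corollaries 23 and 24]{SS1}}]\label{thm:runs}
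A binary cyclic code $\cC$ with generator polynomial $g$ of degree $r$ satisfies
\[
b(\cC)=1+\max_{0\neq f\in\cF_r}\ \min_{i\geq0}\ \deg(X^if\bmod g)=r-\min_{0\neq c\in\cC^\perp}Z(c).
\]
\end{theorem}

The dual codewords of our codes are $c_i=\Tr(\sum_t\gamma_t\alpha^{ti})$, with $\gamma_t\in\F_q$. As in~\cite{SS1}, orthogonality shows that the number $N$ of all-zero windows of length $s$ in $c$ satisfies
\begin{equation}\label{eq:count}
2^sN=\sum_{f\in\cF_s}\sum_{x\in\F_q^*}\chi\Big(\sum_t\gamma_tf(\alpha^t)x^t\Big).
\end{equation}

\subsection{Character sums}

For $a\in\F_Q^*$, define
\[
K_Q(a)\eqdef Q^{-1/2}\sum_{x\in\F_Q^*}\chi(x+a/x),\qquad B_Q(a)\eqdef Q^{-1/2}\sum_{x\in\F_Q}\chi(x+ax^3),
\]
and set $K_Q(0)=B_Q(0)=0$. Both functions take values in $[-2,2]$.

We use the standard theory of $\ell$-adic sheaves~\cite{Del,Katz}: the trace formula, the Euler--Poincar\'e formula, Deligne's bounds on weights, and the geometric semisimplicity of pure lisse sheaves. For $\Phi\in\set{K,B}$, the function $-\sqrt Q\,\Phi_Q$ is the trace function of a lisse sheaf $\cS$ on $\A^1_{\F_2}\setminus\set0$. This sheaf has rank $2$, is pure of weight $1$, and has all slopes at $\infty$ less than $1$. For $K$, see~\cite[Theorem 4.1.1]{Katz}. For $B$, take the first cohomology of the elliptic curves $z^2+z=ax^3+x$. With $a=u^{-3}$ these become $z^2+z=x^3+ux$, which have good reduction at $u=0$, so $\cS$ is tame at $\infty$.

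The next lemma is a sum-of-products estimate of the kind studied in~\cite{FKMprod}.

\begin{lemma}\label{lem:products}
Let $\Phi\in\set{K,B}$, $a_1,\dots,a_l\in\F_Q^*$, and $c_1,\dots,c_l\in\F_Q$. Suppose that $I=\set{i:c_i=c_1}$ is either $\set1$, or $\set{1,2}$ with $a_1\neq a_2$. Then
\[
\sum_{t\in\F_Q}\prod_{i=1}^l\Phi_Q(a_i(t+c_i))=O_l(\sqrt Q).
\]
\end{lemma}

\begin{IEEEproof}
Translate so that $c_1=0$, and normalize $\cS$ to weight $0$. Let $\cG$ be the tensor product of the sheaves attached to the factors in $I$. Over every finite extension $\F_{Q'}$ of $\F_Q$, orthogonality gives
\[
\sum_tK_{Q'}(a_1t)=Q'^{-1/2},\qquad \sum_tB_{Q'}(a_1t)=Q'^{1/2},
\]
and, for $a_1\neq a_2$,
\[
\sum_tK_{Q'}(a_1t)K_{Q'}(a_2t)=-1-1/Q',\qquad \sum_tB_{Q'}(a_1t)B_{Q'}(a_2t)=1-\#\set{u:u^3=a_1/a_2}.
\]
All these sums are $o(Q')$, so $\cG$ has no geometrically trivial constituent.

Suppose that a geometric constituent of $\cG$ were unramified at $0$. It would be irreducible, non-trivial, and lisse on $\A^1$, so its Euler characteristic would be at most $0$. But this characteristic is the rank minus the Swan conductor at $\infty$, which is positive because the slopes are less than $1$. Thus every constituent of $\cG$ is ramified at $0$.

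The factors outside $I$ are unramified at $0$. Hence the full tensor product has no geometric coinvariants, and its $H^2_c$ vanishes. Its $H^1_c$ has dimension $O_l(1)$, and Deligne's bound completes the proof.
\end{IEEEproof}

\begin{theorem}[Bombieri~\cite{Bom}, Deligne~{\cite[\S3.3]{Del}}]\label{thm:bd}
Let $V\subseteq\A^l_{\F_2}$ be defined by at most $l$ equations of degree at most $d$, where $d\geq2$, and let $P$ be a binary polynomial on $\A^l$ of degree at most $d$. Then
\[
\sum_{x\in V(\F_{2^j})}\chi(P(x))=\sum_\lambda n_\lambda\lambda^j\qquad\text{for all }j\geq1,
\]
where the $n_\lambda$ are non-zero integers with $\sum\abs{n_\lambda}\leq d^{O_l(1)}$. The $\lambda$ are distinct algebraic integers, and form a set closed under conjugation over $\mathbb Q$. For each $\lambda$ there is an integer $i$ such that all conjugates of $\lambda$ have modulus $2^{i/2}$.
\end{theorem}

\subsection{Gowers norms}

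For a real function $\phi$ on a finite abelian group, define
\[
\norm{\phi}_{U^R}^{2^R}\eqdef\E_{x,h_1,\dots,h_R}\prod_{\epsilon\in\set{0,1}^R}\phi\Big(x+\sum_i\epsilon_ih_i\Big).
\]
This quantity is multiplicative for tensor products of functions. We use van der Corput differencing in the following form.

\begin{lemma}\label{lem:vdc}
Let $P,P_1,\dots,P_R\in\F_2[X]$ be non-zero and of degree at most $d/2$, with $P$ coprime to every $P_i$. Let $\phi$ be a real function on $\F_2[X]/(P)$, and let $\phi_i:\F_2[X]/(P_i)\to[-1,1]$. Then
\[
\abs[\Big]{\E_{v\in\cF_d}\,\phi(v)\prod_{i=1}^R\phi_i(v)}\leq\norm{\phi}_{U^R}.
\]
\end{lemma}

\begin{IEEEproof}
Replace $v$ by $v+\sum_ih_iP_i$ and average over $h_i\in\cF_{\ceil{d/2}}$. This does not change the mean, and the factor $\phi_i$ does not depend on $h_i$. Applying the Cauchy--Schwarz inequality once for each $i$ bounds the $2^R$-th power of the mean by
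\[
\E_{v,h^0,h^1}\prod_{\epsilon\in\set{0,1}^R}\phi\Big(v+\sum_ih_i^{\epsilon_i}P_i\Big).
\]
Modulo $P$, the polynomials $v+\sum_ih_i^0P_i$ and $(h_i^0+h_i^1)P_i$ are independent and uniform. The last expression is therefore $\norm{\phi}_{U^R}^{2^R}$.
\end{IEEEproof}

\section{Moments of Short Sums on Average over the Modulus}
\label{sec:moment}

\begin{definition}
A \emph{kernel} $F_Q(\omega,t)$ is one of the following functions of a parameter $\omega\in\Omega_Q$ and a point $t=(t_1,t_2)\in\F_Q^2$:
\begin{align*}
F^{(1)}_Q(\omega,t)&=K_Q(\omega t_1), &\Omega_Q&=\F_Q^*, &D&=1,\\
F^{(2)}_Q(\omega,t)&=K_Q(\omega_1(\omega_2+t_1)), &\Omega_Q&=\F_Q^*\times\F_Q, &D&=2,\\
F^{(3)}_Q(\omega,t)&=B_Q(\omega t_2/t_1^3), &\Omega_Q&=\F_Q^*, &D&=1.
\end{align*}
The last kernel is $0$ when $t_1=0$. For $v\in\F_2[X]$ and $y\in\F_Q$, put $v[y]\eqdef(v(y),v(y^3))$.
\end{definition}

We first bound the Gowers norms of the kernels. Analogous bounds over prime fields appear in~\cite{FKMgow}.

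\begin{lemma}\label{lem:gowers}
Let $\omega,\omega'\in\Omega_Q$ be distinct, and let $\phi$ be $F_Q(\omega,\cdot)$ or $F_Q(\omega,\cdot)F_Q(\omega',\cdot)$. Then $\norm{\phi}_{U^R}^{2^R}=O_R(Q^{-1/2})$ on $\F_Q^2$.
\end{lemma}

\begin{IEEEproof}
Call the first coordinate active for $F^{(1)}$ and $F^{(2)}$, and the second for $F^{(3)}$. In the definition of the norm, fix $h_1,\dots,h_R$ and the inactive coordinate of $x$. As a function of the active coordinate, the product is then either zero or of the form in Lemma~\ref{lem:products}.

After discarding a fraction $O_R(1/Q)$ of the tuples $(h_i)$, their active coordinates are linearly independent over $\F_2$. For $F^{(2)}$ with $\omega_2\neq\omega_2'$, we may likewise assume that their span avoids $\omega_2+\omega_2'$. Each shift then belongs to one factor, or to two factors with different multipliers. Lemma~\ref{lem:products} applies.
\end{IEEEproof}

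Fix a kernel and an integer $k\geq1$, on which implied constants may depend. For $\bv=(v_1,\dots,v_{2k})\in\cF_d^{2k}$, define
\[
H_{\bv,Q}(y)\eqdef\sum_{\omega\in\Omega_Q}\prod_{i=1}^{2k}F_Q(\omega,v_i[y]).
\]
The next lemma says that the sum of $H_{\bv,Q}(y)$ over $y$ has square-root cancellation in all $D+1$ variables, unless a bias is visible over a small field.

\begin{lemma}\label{lem:dichotomy}
There are $C,c>0$, depending only on $k$, with the following property. For large $d$ and every $\bv\in\cF_d^{2k}$, there are a non-zero $\Delta\in\F_2[X]$ of degree at most $Cd$ and an integer $w\geq D$ such that
\[
\tilde H_Q(y)\eqdef H_{\bv,Q}(y)\,\mathbf 1_{\Delta(y)\neq0}
\]
satisfies $\abs{\tilde H_Q(y)}\leq CQ^{w/2}$ for all $Q$ and $y\in\F_Q$, and one of the following holds:
\begin{itemize}
\item[a)] $w=D$, and $\abs{\sum_{y\in\F_Q}\tilde H_Q(y)}\leq d^CQ^{(D+1)/2}$ for all $Q$.
\item[b)] For some $Q=2^j$ with $\sqrt d\leq j\leq\sqrt d+C$, either $w=D$ and $(\E_y\tilde H_Q)^2\geq cQ^D$, or $w>D$ and $\E_y\tilde H_Q^2\geq cQ^w$.
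\end{itemize}
\end{lemma}

\begin{IEEEproof}
Regard $t^{(1)},\dots,t^{(2k)}\in\A^2$ as independent variables. The product $\prod_iF_Q(\omega,t^{(i)})$ is the trace function of a sheaf over $\F_2$ that is punctually pure of weight $0$. Namely, take the $k$-th Tate twist of a tensor product of $2k$ pullbacks of $\cS$, extended by zero. By the trace formula and~\cite[Th\'eor\`eme 3.3.1]{Del}, its sum over $\omega$ is an alternating sum of trace functions of mixed sheaves on $\A^{4k}$. We can therefore partition $\A^{4k}_{\F_2}$ into finitely many locally closed strata, on each of which this sum is an integer combination of trace functions of lisse sheaves that are pure of integer weights. None of these data depends on $d$, $\bv$, or $Q$.

The map $y\mapsto(v_1[y],\dots,v_{2k}[y])$ sends the generic point of $\A^1$ into a stratum $S\setminus S'$, with $S$ and $S'$ closed. One of the fixed equations of $S'$ pulls back to a non-zero polynomial $\Delta$ of degree $O(d)$, and the curve $\set{\Delta\neq0}$ maps into the stratum. Pull the sheaves back to this curve, take irreducible constituents, and cancel. On the curve we obtain
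\[
\tilde H_Q=\sum_\sigma m_\sigma\,\tau_{\sigma,Q}.
\]
Here the $m_\sigma$ are non-zero integers, and the $\tau_{\sigma,Q}$ are the trace functions of pairwise non-isomorphic, arithmetically irreducible, pure lisse sheaves. Their total rank, counted with multiplicity $\abs{m_\sigma}$, is $O(1)$. Let $w=O(1)$ be the maximum of $D$ and their weights. This gives the pointwise bound.

Let $\nu\in\set{1,2}$. After introducing a variable for the inverse of each quantity required to be non-zero, $Q^{\nu k}\sum_y\tilde H_Q(y)^\nu$ is a sum as in Theorem~\ref{thm:bd}, with $O(1)$ variables and degree $O(d)$. The pointwise bound shows that it is $O(\mu^j)$, where $Q=2^j$ and $\mu=2^{\nu k+1+\nu w/2}$. Taking mean squares over $j$, we see that no $\lambda$ has modulus greater than $\mu$, and that $\sum_{\abs\lambda=\mu}n_\lambda^2=O(1)$. Every other $\lambda$ has modulus at most $\mu/\sqrt2$. Thus
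\begin{equation}\label{eq:topweight}
\E_y\tilde H_Q^\nu=Q^{\nu w/2}\big(a_\nu(j)+O(d^{O(1)}Q^{-1/2})\big),\qquad a_\nu(j)\eqdef\sum_{\abs\lambda=\mu}n_\lambda(\lambda/\mu)^j.
\end{equation}

The $O(1)$ numbers $\lambda$ of modulus $\mu$ form a set closed under conjugation. They are thus algebraic integers of bounded degree with bounded conjugates, and there are only finitely many such numbers. Hence $a_\nu$ lies in a finite set of sequences that is independent of $d$ and $\bv$. By inverting a Vandermonde matrix, each non-zero sequence in this set exceeds a fixed positive constant in modulus at least once in every block of $O(1)$ consecutive indices.

If $w=D$ and $a_1$ is identically zero, then \eqref{eq:topweight} gives a). If $w=D$ and $a_1$ is not, it gives b), since $2^{\sqrt d}$ grows faster than every power of $d$. Finally, let $w>D$. By the orthogonality relations for irreducible pure sheaves, the mean over $j$ of $Q^{-w}\E_y\tilde H_Q^2$ is $\sum m_\sigma^2\geq1$, the sum being over the constituents of weight $w$. So $a_2$ is not identically zero, and b) follows again.
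\end{IEEEproof}

\begin{lemma}\label{lem:rare}
Let $R=1200$ and $k=3R\,2^R$. For large $d$, alternative b) holds for at most a fraction $2^{-22d}$ of the tuples $\bv\in\cF_d^{2k}$.
\end{lemma}

\begin{IEEEproof}
Fix one of the $O(1)$ possible values of $j$, and put
\[
Q=2^j,\qquad T=\ceil{Q^{1/5}},\qquad L_0=\floor{d/(8j)},\qquad L=RL_0.
\]
Choose $y_{i,a}\in\F_Q$, for $1\leq i\leq L$ and $1\leq a\leq T$, independently and uniformly. Call this array \emph{admissible} if the $2LT$ elements $y_{i,a}$ and $y_{i,a}^3$ have degree $j$ over $\F_2$ and are pairwise non-conjugate. We estimate
\[
\Theta\eqdef\mathbf 1_{\mathrm{admissible}}\prod_{i=1}^L\Big(\sum_{a=1}^TH_{\bv,Q}(y_{i,a})\Big)^2\geq0
\]
in two ways.

\emph{Lower bound.} Fix $\bv$ satisfying b) with this $j$. Only $O(\sqrt Q)$ elements $y$ have $y^3$ in a proper subfield. The same bound holds for those with $y^3$ conjugate to $y$, since they satisfy $y^3=y^{2^l}$ or $y^{3\cdot2^l}=y$ for some $l\leq j/2$.

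Expose the rows one at a time. Call a row good if it keeps the array admissible and contains no root of $\Delta$. Given good previous rows, the next row fails to be good with probability
\[
O\big(T(Q^{-1/2}+jLT/Q+d/Q)\big)=O(TQ^{-1/2}).
\]
For an unrestricted row,
\[
\E\Big(\sum_a\tilde H_Q(y_{i,a})\Big)^2=T\,\E_y\tilde H_Q^2+T(T-1)(\E_y\tilde H_Q)^2.
\]
This is at least $cT^2Q^D$ if $w=D$, and at least $cTQ^w\geq cT^2Q^D$ if $w>D$. By the pointwise bound, the rows that are not good contribute $O(T^3Q^{w-1/2})=o(TQ^w)$. On good rows, $\tilde H_Q$ and $H_{\bv,Q}$ agree. Successive conditioning therefore gives
\begin{equation}\label{eq:thetalow}
\E_{\mathrm{array}}\Theta\geq(cT^2Q^D/2)^L.
\end{equation}

\emph{Upper bound.} Fix an admissible array and expand the squares. Since the entries of $\bv$ are independent,
\begin{equation}\label{eq:expand}
\E_\bv\Theta=\sum\Big(\E_{v\in\cF_d}\prod_{i=1}^L\phi_i(v)\Big)^{2k},\qquad \phi_i(v)=F_Q(\omega,v[y_{i,a}])F_Q(\omega',v[y_{i,a'}]).
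\end{equation}
The sum is over all ways to choose two pairs $(a,\omega)$ and $(a',\omega')$ for each row $i$. We have $\abs{\phi_i}\leq4$. Also, $\phi_i$ is a function modulo the product $P_i$ of the distinct minimal polynomials of $y_{i,a}$, $y_{i,a'}$, and their cubes. The $P_i$ are pairwise coprime and have degree at most $4j$.

Let $J$ be the set of rows whose two pairs differ. For $i\in J$, the Chinese remainder theorem and Lemma~\ref{lem:gowers} give $\norm{\phi_i}_{U^R}=O(Q^{-1/2^{R+1}})$ on $\F_2[X]/(P_i)$. Choose $J'\subseteq J$ of size $\min(\abs J,L_0)\geq\abs J/R$. Split all the other rows into $R$ possibly empty groups of at most $L_0$ rows. The product of the $P_i$ over $J'$, or over any group, has degree at most $d/2$. Lemma~\ref{lem:vdc} yields
\[
\abs[\Big]{\E_v\prod_i\phi_i(v)}\leq4^L\prod_{i\in J'}\norm{\phi_i}_{U^R}\leq O(1)^LQ^{-\abs J/(R2^{R+1})}.
\]
By the choice of $k$, the corresponding term of \eqref{eq:expand} is at most $O(1)^LQ^{-3\abs J}$. A row has at most $TQ^D$ choices with equal pairs, and at most $T^2Q^{2D}$ with different pairs. Since $D\leq2$,
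\begin{equation}\label{eq:thetaup}
\E_\bv\Theta\leq O(1)^L(TQ^D+T^2Q^{2D-3})^L\leq O(TQ^D)^L.
\end{equation}

By \eqref{eq:thetalow} and \eqref{eq:thetaup}, the fraction of tuples satisfying b) with this $j$ is at most $O(1/T)^L\leq Q^{-L/6}\leq2^{-Rd/54}$, for large $d$. Since $R/54>22$, summing over $j$ proves the claim.
\end{IEEEproof}

From now on, $k$ is the absolute constant of Lemma~\ref{lem:rare}. Given a kernel, an integer $d$, and $\beta:\cF_d\to[-1,1]$, define
\[
\cM(y)\eqdef\sum_{\omega\in\Omega_q}\Big(\E_{v\in\cF_d}\,\beta(v)F_q(\omega,v[y])\Big)^{2k}.
\]
For every non-empty $\Lambda\subseteq\Omega_q$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_{\omega\in\Lambda}\abs[\big]{\E_{v\in\cF_d}\,\beta(v)F_q(\omega,v[y])}\leq(\cM(y)/\abs\Lambda)^{1/(2k)}.
\end{equation}

\begin{theorem}\label{thm:moment}
There is an absolute constant $A$ such that, for large $m$, every kernel, every $m/11\leq d\leq m$, and every $\beta$,
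\[
\sum_y\cM(y)\leq m^Aq^{(D+1)/2},
\]
where $y$ runs over the elements of $\F_q$ of degree $m$ over $\F_2$.
\end{theorem}

\begin{IEEEproof}
The sum is at most $\E_\bv\abs{\sum_yH_{\bv,q}(y)}$. Consider first the tuples that satisfy b), and those in which no entry occurs exactly once. They form a fraction $O(2^{-22d}+2^{-kd})=O(q^{-2})$. The trivial bound $O(q^{D+1})$ suffices for them.

Every other tuple satisfies a). To pass from the sum in a) to ours, we remove the $O(\sqrt q)$ elements of proper subfields, each contributing $O(q^{D/2})$. We then restore the $O(d)$ roots of $\Delta$ of degree $m$. At such a root we have $H_{\bv,q}(y)=O(q^{(D+1)/2})$. This is trivial if $D=1$. If $D=2$, note that evaluation at $y$ is injective on $\cF_d$, so some value $v_i(y)$ occurs exactly once. Lemma~\ref{lem:products} then bounds the sum over $\omega_2$ by $O(\sqrt q)$ for each $\omega_1$.
\end{IEEEproof}

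\section{Burst-Covering Radius of Melas Codes}
\label{sec:melas}

Put $Y=X+X^{-1}$. If $f\in\F_2[X]$ and $f(0)=1$, then $\Nm(f)\eqdef f(X)f(X^{-1})$ is a polynomial in $Y$ of degree $\deg f$. We call it the norm of $f$. Let $\psi$ be the non-trivial character modulo $Y^2$. Thus $\psi(p)$ is $1$ if $p\equiv1$, is $-1$ if $p\equiv1+Y$, and is $0$ if $Y\mid p$. The following is the usual count of ideals of a given norm in a quadratic extension.

\begin{lemma}\label{lem:norm}
For non-zero $p\in\F_2[Y]$, the number of $f$ with $f(0)=1$ and $\Nm(f)=p$ is $\sum_{p_1\mid p}\psi(p_1)$. In particular, $p$ is not a norm if an irreducible $P$ with $\psi(P)=-1$ divides it with odd multiplicity.
\end{lemma}

\begin{IEEEproof}
The polynomials with $f(0)=1$ correspond to the non-zero ideals of $\F_2[X,X^{-1}]=\F_2[Y][X]/(X^2+YX+1)$. The prime $Y$ ramifies. An irreducible $P\neq Y$ with root $y_0$ splits if and only if $z^2+z=y_0^{-2}$ is solvable in $\F_2(y_0)$, that is, $\Tr(1/y_0)=0$. Otherwise it is inert. This trace is the coefficient of $Y$ in $P$, so $P$ splits exactly when $\psi(P)=1$. The formula follows for prime powers, and both sides are multiplicative.
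\end{IEEEproof}

In this section, $y=\alpha+\alpha^{-1}$. It has degree $m$ when $m\geq3$, since otherwise $m$ would be even and $\alpha^{\sqrt q+1}=1$. Each $y$ comes from at most two elements $\alpha$.

\begin{theorem}\label{thm:melasup}
There is an absolute constant $\delta>0$ such that, for large $m$, all but at most $2^{0.96m}$ primitive elements $\alpha\in\F_{2^m}$ satisfy
\[
b(\Melas_\alpha(m))\leq(3/2-\delta)m.
\]
\end{theorem}

\begin{IEEEproof}
Let $\delta=1/(200k)$ and $s=\floor{(1/2+2\delta)m}$. By Theorem~\ref{thm:runs}, it suffices to find a run of $s$ zeros in every non-zero dual codeword. If $\gamma\eqdef\gamma_1\gamma_{-1}$ is zero, the codeword is a maximal-length LFSR sequence and has a run of $m-1$ zeros. Assume $\gamma\neq0$.

In \eqref{eq:count}, remove the largest power of $X$ from each $f\neq0$ and apply Lemma~\ref{lem:norm}. This gives $2^sN=q-1+\sqrt q\,\Sigma$, where
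\[
\Sigma=\sum_{d_1+d_2<s}(s-d_1-d_2)\sum_{\deg p_1=d_1}\ \sum_{\deg p_2=d_2}\psi(p_1)K_q(\gamma p_1(y)p_2(y)).
\]
We show that $\Sigma=o(\sqrt q)$, uniformly in $\gamma$. The terms with $d_1+d_2<0.49m$ contribute $O(m^3q^{0.49})$. After possibly exchanging the two variables, it remains to bound
\[
W=\sum_{\deg p_1=d_1}\ \sum_{\deg p_2=d_2}\psi_1(p_1)\psi_2(p_2)K_q(\gamma p_1(y)p_2(y)),
\]
where $d_1\leq d_2$, $0.49m\leq d_1+d_2<s$, and $\psi_1,\psi_2\in\set{1,\psi}$.

We shall use $O(m)$ moments $\cM$, none of which depends on $\gamma$. By Theorem~\ref{thm:moment}, after excluding $O(m^{A+1}q^{0.95})\leq q^{0.96}$ elements $\alpha$, all of them satisfy
\begin{equation}\label{eq:markov}
\cM(y)\leq q^{(D-1)/2+1/20}.
\end{equation}

\emph{Case 1: $d_1\geq m/10$.} Use $F^{(1)}$, with $d=d_2+1$ and $\beta(v)=\psi_2(v)\mathbf 1_{\deg v=d_2}$. The $2^{d_1}$ parameters $\omega=\gamma p_1(y)$ are distinct and non-zero. By \eqref{eq:holder} and \eqref{eq:markov},
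\[
\abs W\leq2^{d_1+d_2+1}(q^{1/20}2^{-d_1})^{1/(2k)}\leq2^sq^{-1/(40k)}.
\]

\emph{Case 2: $d_1<m/10$.} Use $F^{(2)}$, with $d=\floor{m/10}$ and $\beta=1$. Let $u$ run over the irreducible polynomials of degree $d_2-d-2\geq0.28m$. For $v\in\cF_d$, the shift $p_2\mapsto p_2+Y^2uv$ permutes the polynomials of degree $d_2$ and preserves $\psi_2$. Averaging over these shifts,
\[
\abs W\leq2^{d_1+d_2}\,\E_{p_1,p_2,u}\abs[\big]{\E_{v\in\cF_d}K_q(\omega_1(\omega_2+v(y)))},
\]
where
\[
\omega_1=\gamma y^2p_1(y)u(y),\qquad\omega_2=\frac{p_2(y)}{y^2u(y)}.
\]
The map $(p_1,p_2,u)\mapsto(\omega_1,\omega_2)$ is injective. Indeed, $\omega_1$ determines $p_1u$, whose degree is less than $m$, and $u$ is its only irreducible factor of degree above $m/10$. Then $\omega_2$ determines $p_2$. There are at least $q^{0.49}q^{0.28}/(2m)\geq q^{0.75}$ triples, so \eqref{eq:holder} and \eqref{eq:markov} give
\[
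\abs W\leq2^s(q^{0.55-0.75})^{1/(2k)}\leq2^sq^{-1/(40k)}.
\]

Since $2^s\leq q^{1/2+1/(100k)}$, we conclude that $\Sigma=o(\sqrt q)$. Hence $N>0$, and $b(\Melas_\alpha(m))\leq2m-s\leq(3/2-\delta)m$.
\end{IEEEproof}

For the lower bound, we adapt Richards' construction of gaps between sums of two squares~\cite{Ric} to an arithmetic progression in $\F_2[Y]$.

\begin{theorem}\label{thm:melaslow}
For every $m\geq3$ and every primitive $\alpha$,
\[
b(\Melas_\alpha(m))\geq m+\floor{\log_2(m+2)}-1.
\]
\end{theorem}

\begin{IEEEproof}
Let $h=\floor{\log_2(m+2)}-2$, let $G$ be the minimal polynomial of $y$, and put
\[
\Pi\eqdef\prod_{i=1}^{h+1}\ \prod_{\substack{z\in\F_{2^i}^*\\ \Tr_{\F_{2^i}/\F_2}(1/z)=1}}(Y+z)^2\in\F_2[Y].
\]
Then $\deg\Pi=2^{h+2}-2\leq m$. If $P$ is irreducible and $\psi(P)=-1$, its roots appear for every $i\leq h+1$ that is an odd multiple of $\deg P$. Hence $P^{a+1}\mid\Pi$ whenever $a$ is odd and $a\deg P\leq h+1$.

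Since $Y\nmid\Pi$, there is $p_0$ of degree less than $m$ with $Y^2p_0\equiv(1+Y)G\pmod\Pi$. For every $u\in\cF_h$,
\[
Y^2(p_0+Gu)\equiv G\cdot(1+Y+Y^2u)\pmod\Pi.
\]
The last factor has degree at most $h+1<m$, and $\psi$ takes the value $-1$ on it. It therefore has an irreducible factor $P$ with $\psi(P)=-1$ and odd multiplicity $a$. As $P^{a+1}\mid\Pi$ and $P\nmid YG$, the multiplicity of $P$ in $p_0+Gu$ is also $a$. By Lemma~\ref{lem:norm}, $p_0+Gu$ is not a norm.

Suppose that a burst of length at most $m+h$ has syndrome $(p_0(y),1)$. This syndrome then equals $(\alpha^if(\alpha),\alpha^{-i}f(\alpha^{-1}))$, with $f(0)=1$ and $\deg f<m+h$. Multiplying the coordinates gives $\Nm(f)\equiv p_0\pmod G$. Thus $\Nm(f)=p_0+Gu$ with $u\in\cF_h$, a contradiction.
\end{IEEEproof}

\section{Burst-Covering Radius of Long BCH Codes}
\label{sec:bch}

For non-zero $f\in\cF_m$, put $\rho(f)\eqdef f(\alpha^3)/f(\alpha)^3\in\F_q^*$. This multiplicative function takes the place of the norm.

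\begin{lemma}\label{lem:rho}
If non-zero binary polynomials $p_1,p_2$ satisfy $p_1(X^3)p_2(X)^3=p_2(X^3)p_1(X)^3$, then $p_1/p_2$ is an integer power of $X$.
\end{lemma}

\begin{IEEEproof}
The quotient $f=p_1/p_2$ satisfies $f(X^3)=f(X)^3$. Thus $\ord_{x^3}f=3\ord_xf$ for every non-zero $x\in\overline{\F}_2$. Choosing $x$ to maximize $\abs{\ord_xf}$ shows that all these orders vanish.
\end{IEEEproof}

\subsection{An upper bound for two errors}

\begin{theorem}\label{thm:bchup}
For large $m$, all but at most $2^m/m$ primitive elements $\alpha\in\F_{2^m}$ satisfy
\[
b(\BCH_\alpha(2,m))\leq\frac32m-\log_2m+\log_2\log_2m+O(1),
\]
with an absolute implied constant.
\end{theorem}

\begin{IEEEproof}
Let $s=\floor{m/2+\log_2m-\log_2\log_2m-C_0}$, with $C_0$ chosen below. We show that every non-zero dual codeword $c$ has $Z(c)\geq s$. If $\gamma_3=0$, or if $\gamma_1=0$ and $m$ is odd, then $Z(c)=m-1$.

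Suppose that $\gamma_1=0$ and $m$ is even. Let $\theta$ be a cubic character of $\F_q^*$. The map $f\mapsto\theta(f(\alpha^3))$ is a non-trivial character modulo $M_3$. By Weil's theorem, its sum over the prime powers of degree $i$, weighted by the degree of the prime, has modulus at most $(m-1)2^{i/2}$~\cite[Chapter 4]{Ros}. The weights add up to $2^i$, so $f_0(\alpha^3)$ is a non-cube for some $f_0$ of degree at most $\ceil{2\log_2m}$. The values of $1,f_0,f_0^2$ at $\alpha^3$ represent all cosets of $\langle\alpha^3\rangle$. Theorem~\ref{thm:runs}, applied to the code generated by $M_3$, gives $Z(c)\geq m-O(\log m)\geq s$.

Now let $\gamma_1\gamma_3\neq0$ and $\gamma=\gamma_3/\gamma_1^3$. By \eqref{eq:count},
\[
2^sN=q-2^s+\sqrt q\,\Sigma,\qquad\Sigma=\sum_{0\neq f\in\cF_s}B_q(\gamma\rho(f)).
\]
Put $z=\ceil{(A+3+4k)\log_2m}$. In the rest of the proof, $p$ denotes an irreducible polynomial.

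Only $O(2^sz/s)$ non-zero $f\in\cF_s$ have no irreducible factor with degree in $[z,s/2]$. Indeed, such an $f$ equals $ap$ or $a$, where $\deg p>s/2$ and all irreducible factors of $a$ have degree less than $z$. The first kind number $O(s^{-1}\sum_a2^{s-\deg a})=O(2^sz/s)$. The second kind number at most $\sum_a2^{(1-1/z)(s-\deg a)}=2^{s-s/z}z^{O(1)}$, which is smaller. In addition, only $O(2^{s-z})$ of the $f$ are divisible by some $p^2$ with $\deg p\geq z$.

We factor the remaining $f$ using weights as in Ramar\'e's identity. For $z\leq i\leq s/2$, let $\beta_i(v)=0$ if $v=0$ or if $v$ has an irreducible factor with degree in $[z,i)$. Otherwise, let
\[
\beta_i(v)=\frac1{1+\#\set{p\mid v:\deg p=i}}.
\]
The sum $\sum_i\sum_{f=pv,\,\deg p=i}\beta_i(v)$ lies in $[0,1]$ for every $f\neq0$, and equals $1$ outside the exceptions just counted. Therefore
\begin{equation}\label{eq:ramare}
\Sigma=\sum_{z\leq i\leq s/2}W_i+O(2^sz/s),\qquad W_i=\sum_{\deg p=i}\ \sum_{v\in\cF_{s-i}}\beta_i(v)F^{(3)}_q(\gamma\rho(p),v[\alpha]).
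\end{equation}

Let $\cM_i$ be the moment for $F^{(3)}$, $d=s-i$, and $\beta_i$. By Theorem~\ref{thm:moment}, after excluding at most $q/m^2$ elements $\alpha$, we have $\cM_i(\alpha)\leq m^{A+3}$ for every $i$. By Lemma~\ref{lem:rho}, two distinct irreducibles of degree $i$ have the same value of $\rho$ for at most $6i$ elements $\alpha$. Excluding a further $O(m2^s)$ elements thus makes $\rho$ injective on the irreducibles of each degree $i\in[z,s/2]$. Fewer than $q/m$ elements are excluded in all, and they do not depend on $\gamma$.

There are at most $2^i$ irreducibles of degree $i$, so \eqref{eq:holder} gives
\[
\abs{W_i}\leq2^s(2^{-i}m^{A+3})^{1/(2k)}\leq2^s/m^2.
\]
By \eqref{eq:ramare}, $\abs\Sigma\leq C_12^s(\log_2m)/m$ for large $m$, where $C_1$ does not depend on $C_0$. Taking $C_0=\log_2(2C_1)$ gives $\abs\Sigma\leq\sqrt q/2$. Hence $N>0$, and the radius is at most $2m-s$.
\end{IEEEproof}

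\subsection{Lower bounds}

Fix $e$, and let $g$ be the generator polynomial of $\BCH_\alpha(e,m)$. A \emph{relation of length $u$} among positions $x_1,\dots,x_i\in\mathbb Z/n\mathbb Z$ is a non-zero tuple $(f_1,\dots,f_i)\in\cF_u^i$ with $\sum_aX^{x_a}f_a\equiv0\pmod g$. Relations are exactly the linear dependencies on the dual code among the bits in the windows of length $u$ that start at these positions. We bound their frequency with a determinant, similar to the folded Wronskian used in~\cite{GurKop}.

\begin{lemma}\label{lem:relations}
Let $m$ be large in terms of $e$. For $1\leq i\leq e/2-1$ and $1\leq u\leq2m$, the number of tuples $(x_1,\dots,x_i)$ with a relation of length $u$ is $O_e(u2^{iu/e}n^{i-1})$.
\end{lemma}

\begin{IEEEproof}
Choose $iu$ distinct integers $\tau$ of the form $t2^l$, with $t\in\set{1,3,\dots,2e-1}$ and $0\leq l\leq iu/e$. They are less than $2e2^{iu/e}<n$, so the $\alpha^\tau$ are distinct roots of $g$. Form the square matrix with entries $(\xi_a\alpha^l)^\tau$, whose rows are indexed by $\tau$ and whose columns are indexed by $1\leq a\leq i$ and $0\leq l<u$. A relation makes it singular at $\xi_a=\alpha^{x_a}$.

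Expand the determinant along its $i$ blocks of columns. The lexicographically largest monomial arises only by assigning the largest $u$ exponents to $\xi_1$, the next $u$ to $\xi_2$, and so on. Its coefficient is a product of non-zero Vandermonde determinants. The determinant is thus a non-zero polynomial of degree $O_e(u2^{iu/e})$, and the Schwartz--Zippel lemma applies.
\end{IEEEproof}

\begin{theorem}\label{thm:bchlow}
Fix $e\geq16$. For large $m$ and every primitive $\alpha$,
\[
b(\BCH_\alpha(e,m))\geq(e-1)m+\floor{\log_2e}-1.
\]
\end{theorem}

\begin{IEEEproof}
Put $h=\floor{\log_2e}-3$, $\lambda=2^h$, $\ell=m-h$, and $\kappa=4\lambda-1\leq e/2-1$. Choose a uniform dual codeword, and let $\cZ$ be the set of positions at which the pattern $0^{\ell-1}1$ starts. We show that $\Pr[\cZ=\emptyset]$ stays bounded away from $0$. Some non-zero dual codeword then has $Z(c)\leq\ell-2$, and Theorem~\ref{thm:runs} gives the claim.

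Call a set $\sigma$ of positions \emph{free} if it has no relation of length $\ell$. In that case $\Pr[\sigma\subseteq\cZ]=2^{-\ell\abs\sigma}$. Let $I$ be the sum of $(-1)^{\abs\sigma}$ over the free $\sigma\subseteq\cZ$ with $\abs\sigma\leq\kappa$. By Lemma~\ref{lem:relations}, for $1\leq i\leq\kappa$, only $o(n^i)$ sets of size $i$ have a relation even of length $2\ell$. Since $n2^{-\ell}\to\lambda$,
\[
\E I\longrightarrow\sum_{i=0}^\kappa\frac{(-\lambda)^i}{i!}\geq\exp(-\lambda)-\frac{\lambda^{4\lambda}}{(4\lambda)!}\geq\exp(-\lambda)-\exp(-3\lambda/2)>0.
\]

Let $J$ count the free $\sigma\subseteq\cZ$ with $\abs\sigma<\kappa$ such that $\sigma\cup\set x$ is not free for some $x\in\cZ$. If $\cZ\neq\emptyset$, fix $x\in\cZ$. Adding or removing $x$ maps the even sets in $I$ injectively to odd sets in $I$, except for sets counted by $J$. Thus $I\leq\mathbf 1_{\cZ=\emptyset}+J$, and it suffices to prove $\E J\to0$.

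The sets $\sigma$ with a relation of length $2\ell$ contribute $o(1)$ to $\E J$. Take any other $\sigma$, and $x$ such that $\sigma\cup\set x$ is not free. Any two relations of length $\ell$ on $\sigma\cup\set x$ are proportional over $\F_2(X)$, since otherwise eliminating $x$ gives a relation of length $2\ell$ on $\sigma$. Non-zero elements of $\cF_\ell$ are invertible modulo $g$, so these relations are the multiples of one relation with coprime entries. If its largest degree is $u-1$, they form, with zero, a space of dimension $\ell-u+1$. Hence
\[
\Pr[\sigma\cup\set x\subseteq\cZ]\leq2^{-\ell\abs\sigma-u+1}.
\]
Two occurrences of the pattern cannot overlap. It follows that
\begin{equation}\label{eq:J}
\E J\leq o(1)+O_e\Big(\sum_{i=2}^\kappa\sum_{u=1}^\ell2^{-u}n^{1-i}A_{i,u}\Big),
\end{equation}
where $A_{i,u}$ counts the $i$-tuples that have a relation of length $u$ and pairwise disjoint windows of length $\ell$.

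By Lemma~\ref{lem:relations}, each term in \eqref{eq:J} is $O_e(u2^{-u/2})$. By dominated convergence, it is enough to show that $A_{i,u}=O_{e,u}(n^{i-2})$ for fixed $u$ and large $m$. Fix the relation $(f_a)$ and put $\xi_a=\alpha^{x_a}$. Then
\[
\sum_af_a(\alpha)\xi_a=0,\qquad\sum_af_a(\alpha^3)\xi_a^3=0.
\]
At least two of the $f_a$ are non-zero. If only $f_1$ and $f_2$ are, then $\rho(f_1)=\rho(f_2)$. For $m>6u$ this is a polynomial identity, so Lemma~\ref{lem:rho} gives $f_1/f_2=X^l$ with $\abs l<u$. Then $x_2=x_1+l$, and the windows overlap. If $f_1,f_2,f_3$ are non-zero, use the first equation to eliminate $\xi_1$ from the second. The resulting cubic has a non-zero coefficient of $\xi_2^2\xi_3$, so there are $O(n^{i-2})$ solutions.
\end{IEEEproof}

For even $m$ and a suitable $\alpha$, the excess over $(e-1)m$ grows with $m$ even when $e=2$. The proof follows the classical construction of primes with a large least non-residue~\cite[Chapter 13]{Mon}.

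\begin{theorem}\label{thm:bcheven}
For every large even $m$ there is a primitive $\alpha$ such that, for all $e\geq2$ with $2e-1<2^{m/2}$,
\[
b(\BCH_\alpha(e,m))\geq(e-1)m+\log_2m+\log_2\log_2m-O(1).
\]
\end{theorem}

\begin{IEEEproof}
Let $h=\floor{\log_2(m\log_2m)-C}$, and let $\cP$ be the set of irreducible $p\neq X$ of degree at most $h$. Since $\abs\cP=O(2^h/h)$, a suitable absolute constant $C$ gives $3^{\abs\cP}\leq q^{1/3}$. Let $\theta$ be a cubic character of $\F_q^*$. The number of primitive $\alpha$ for which every $p(\alpha^3)$, $p\in\cP$, is a cube equals
\[
3^{-\abs\cP}\sum_{(a_p)\in\set{0,1,2}^\cP}\ \sum_{\alpha\text{ primitive}}\theta\Big(\prod_pp(\alpha^3)^{a_p}\Big).
\]
The inner sum is $q^{1-o(1)}$ when all $a_p$ vanish. Otherwise, expand the indicator of the primitive elements in multiplicative characters. The absolute values of the coefficients add up to at most the number of squarefree divisors of $n$, which is $q^{o(1)}$. The polynomials $X$ and $p(X^3)$ are squarefree and pairwise coprime, and their total degree is $m^{O(1)}$. Weil's bound~\cite[Theorem 5.41]{LidNie} thus bounds the inner sum by $q^{1/2+o(1)}$. Hence the count is positive.

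For such an $\alpha$, the value $f(\alpha^3)$ is a cube for every non-zero $f$ of degree at most $h$. By Theorem~\ref{thm:runs}, the code generated by $M_3$ has radius at least $h+2$, and so has a non-zero dual codeword with $Z(c)\leq m-h-2$. This word also lies in the dual of $\BCH_\alpha(e,m)$, whose radius is therefore at least $(e-1)m+h+2$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

For large $m$ and almost every primitive element, the bound $3m/2+O(1)$ can be lowered by a constant multiple of $m$ for Melas codes, and by about $\log_2m$ for double-error-correcting BCH codes. We also raised the lower bound for all long Melas codes, and for long BCH codes when either $e\geq16$ is fixed, or $m$ is even and $\alpha$ is suitably chosen.

Several questions remain. The first is whether the exceptional primitive elements can be removed from Theorems~\ref{thm:melasup} and~\ref{thm:bchup}. The second is the size of $\delta$, which is limited by the exponential loss in Lemma~\ref{lem:rare}. For BCH codes with $e=2$, a saving linear in $m$ would require cancellation among the nearly irreducible polynomials discarded in \eqref{eq:ramare}. For $e\geq3$, we do not know how to pass the Weil bound by an amount that grows with $m$.

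\end{document}
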